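# Superlinear Policy Iteration for $L_1$-Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial policy iteration solves rectangular robust Markov decision processes at a linear rate equal to the discount factor $\gamma$. We show that this rate is tight for that method, and that a safeguarded method which evaluates the policies of the agent and of nature jointly does much better. For s-rectangular weighted $L_1$ ambiguity sets with $S$ states, $A$ actions and $H=1/(1-\gamma)$, it reduces its initial error bound by a factor $\varepsilon$ within $O(S^2A\,[H\log(2SAH)+\log\log(1/\varepsilon)])$ iterations. This bound holds from every starting point, needs no nondegeneracy assumption, and is independent of the rewards, probabilities, weights and budgets. Its order in $\varepsilon$ is optimal among algorithms based on rational arithmetic. The same method terminates finitely for sa-rectangular weighted $L_1$ sets, and it converges superlinearly at a uniform rate for all compact rectangular sets.

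## 1 Introduction

Robust Markov decision processes (RMDPs) model sequential decisions when the transition probabilities are only known to lie in an *ambiguity set*. The agent seeks the policy with the best return against an adversarial nature. Dynamic programming applies when nature chooses independently for each state-action pair (*sa-rectangularity*; Iyengar, 2005; Nilim and El Ghaoui, 2005) or for each state (*s-rectangularity*; Wiesemann et al., 2013). Weighted $L_1$ balls are a standard choice in both models.

Ho et al. (2021) introduced *partial policy iteration* (PPI) for these problems. Their convergence theorem bounds the optimality gap of the $k$-th policy by a multiple of $\gamma^k$. Reducing the error by a factor $\varepsilon$ thus takes $O(H\log(1/\varepsilon))$ iterations, where $H=1/(1-\gamma)$. For sa-rectangular $L_1$ sets, later work has removed the dependence on $\varepsilon$ (Asadi et al., 2026b; Zhong and Ye, 2026). This is impossible for s-rectangular sets, whose optimal values can be irrational. To our knowledge, the best global rates known for them are still linear.

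In this paper, we improve the linear rate by changing the evaluation step. PPI fixes the agent's policy and lets nature respond. We instead fix both policies, as in Pollatschek and Avi-Itzhak (1969), and use the residual safeguard of Badger et al. (2025). The algorithm is essentially theirs, and our contribution is its analysis.

Our first and main contribution is a doubly exponential rate for s-rectangular weighted $L_1$ sets. We prove that
$$O\big(S^2A\,[\,H\log(2SAH)+\log\log(1/\varepsilon)\,]\big)$$
iterations suffice, each consisting of at most two Bellman updates and one linear system. The hidden constant is absolute. The proof shows that every instance has only $O(S^2A)$ *critical scales*, and that the iteration accelerates whenever the error is far from all of them.

Our second contribution covers the other ambiguity sets to which PPI applies. For arbitrary compact rectangular sets, the error decays like $\min\{\gamma^k,(C/k)^{k/(SA+A)}\}$, where $C$ depends only on $S$, $A$ and $\gamma$. For sa-rectangular weighted $L_1$ sets, an exact solution requires $O(S^2AH\log(2SAH))$ linear systems in total.

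Our third contribution consists of three lower bounds. PPI can converge at any rate below $\gamma$ on an instance with two states and two actions. No algorithm based on rational arithmetic avoids the term $\log\log(1/\varepsilon)$. Finally, for general compact sets, the method we analyze can converge as slowly as $k^{-O(k)}$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm and the main theorem. Sections 5 and 6 treat sa-rectangular and s-rectangular $L_1$ sets, Section 7 proves the lower bounds, and Section 8 concludes.

**Notation.** The probability simplex in $\mathbb R^S$ is $\Delta^S$. A norm without a subscript is the $L_\infty$ norm, and $\|x\|_{1,w}=\sum_i w_i|x_i|$. We write $\log$ for the binary and $\ln$ for the natural logarithm. An interval written $[\ell,U]$ always has $0<\ell\le U$, and it *avoids* a set if the two are disjoint. Operation counts refer to exact arithmetic operations and comparisons.

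## 2 Related Work

We discuss convergence rates for RMDPs, bounds that do not depend on the data, and the local theory of Newton's method.

Robust value iteration and PPI converge at the rate $\gamma$ (Wiesemann et al., 2013; Ho et al., 2021). Ho et al. (2026) lower the cost of each s-rectangular Bellman update, and we use their count of its breakpoints. The joint evaluation of Pollatschek and Avi-Itzhak (1969) can cycle (van der Wal, 1978). Badger et al. (2025) repair it with *residual conditioned policy iteration* (RCPI), which is the closest work to ours. They prove the rate $\gamma$ and observe superlinear convergence in experiments. Our theorem applies to RCPI and proves that behavior.

Iteration bounds that are independent of the data originate with Ye (2011) for MDPs and Hansen et al. (2013) for turn-based games. Asadi et al. (2026a,b) obtain such bounds for sa-rectangular $L_\infty$ and $L_1$ sets, and Zhong and Ye (2026) for weighted $L_1$ and other sa-rectangular sets. These three papers analyze nested policy iteration and multiply an outer by an inner iteration count. Our sa-rectangular result is a single-loop counterpart. Counting scales, decomposing into mass transfers, and using the gaps between sorted values are all ideas that appear in Asadi et al. (2026a,b). Zhong and Ye (2026) also exhibit an s-rectangular instance with an irrational solution. A recent preprint (arXiv:2612.22698) solves rational polyhedral sa-rectangular RMDPs in time polynomial in the encoding length. That type of guarantee is incomparable with ours.

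Policy iteration is a form of Newton's method (Puterman and Brumelle, 1979). This yields asymptotically superlinear convergence for one player (Bokanowski et al., 2009) and local quadratic convergence for finite MDPs (Gargiani et al., 2024). General local results follow from semismoothness (Qi and Sun, 1993; Bolte et al., 2009). Their constants and neighborhoods depend on the instance, so they do not give uniform iteration bounds. Our rate for compact sets resembles the bound of Radzik (1992) for Newton's method in one dimension.

## 3 Robust Markov Decision Processes

An RMDP has states $1,\dots,S$, actions $1,\dots,A$, reward vectors $r_{s,a}\in\mathbb R^S$ indexed by the next state, and a discount factor $\gamma\in(0,1)$. In state $s$, nature selects $p=(p_a)_a$ from a nonempty compact set $\mathcal P_s\subseteq(\Delta^S)^A$. A policy $\pi$ assigns a distribution $\pi_s\in\Delta^A$ to each state. With
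$$F_s(d,p,v)=\sum_a d_a\,p_a^\top(r_{s,a}+\gamma v),$$
the robust Bellman operators are
$$(\mathfrak L_\pi v)_s=\min_{p\in\mathcal P_s}F_s(\pi_s,p,v),\qquad(\mathfrak Lv)_s=\max_{d\in\Delta^A}\min_{p\in\mathcal P_s}F_s(d,p,v).$$
Passing to the convex hull of $\mathcal P_s$ changes neither operator. We therefore take $\mathcal P_s$ to be convex, so that $F_s(\cdot,\cdot,v)$ has a saddle point.

Both operators are $\gamma$-contractions. Their fixed points are the robust value function $v_\pi$ and the optimal value function $v^\star$ (Iyengar, 2005; Wiesemann et al., 2013). By contraction, the residual $\rho(v)=\|\mathfrak Lv-v\|$ satisfies
$$\|v-v^\star\|\le H\rho(v),\qquad\rho(v)\le2\|v-v^\star\|,\qquad\rho(\mathfrak Lv)\le\gamma\rho(v).\tag{1}$$
If $\mathfrak L_\pi v=\mathfrak Lv$, then also $\|v-v_\pi\|\le H\rho(v)$, and hence $\|v^\star-v_\pi\|\le2H\rho(v)$.

Weighted $L_1$ sets are specified by nominal distributions $\bar p_{s,a}\in\Delta^S$, strictly positive weights $w_{s,a}\in\mathbb R^S$ and nonnegative budgets. Their sa-rectangular and s-rectangular versions are, respectively,
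$$\mathcal P_s=\{p\in(\Delta^S)^A:\ \|p_a-\bar p_{s,a}\|_{1,w_{s,a}}\le\kappa_{s,a}\ \ \forall a\},\tag{2}$$
$$\mathcal P_s=\Big\{p\in(\Delta^S)^A:\ \sum_a\|p_a-\bar p_{s,a}\|_{1,w_{s,a}}\le\kappa_s\Big\}.\tag{3}$$

## 4 Policy Iteration with Joint Evaluation

This section states the algorithm, reduces its analysis to a single state, and presents the main theorem.

> **Algorithm 1.** *Input:* an arbitrary $v_0\in\mathbb R^S$ and a precision $\delta\ge0$. For $k=0,1,\dots$:
>
> 1. *Improvement.* For each $s$, compute any saddle point $(\pi_{k,s},p_{k,s})$ of $F_s(\cdot,\cdot,v_k)$. Set $t_k=2H\rho(v_k)$. If $t_k\le\delta$, return $\pi_k$ and $v_k$.
> 2. *Partial evaluation.* Let $(T_ku)_s=F_s(\pi_{k,s},p_{k,s},u)$. Find $u_k$ such that $\epsilon_k:=\|T_ku_k-u_k\|\le t_k^2/t_0$.
> 3. *Safeguard.* Set $v_{k+1}=u_k$ if $\rho(u_k)\le\gamma\rho(v_k)$, and $v_{k+1}=\mathfrak Lv_k$ otherwise.

The number $t_k$ bounds both $\|v^\star-v_{\pi_k}\|$ and $\|v^\star-v_k\|$. Step 2 approximately solves one linear system, with the usual tolerance of inexact Newton methods (Dembo et al., 1982). For $\epsilon_k=0$, Algorithm 1 is RCPI without recovery steps. We use Step 3 only through the inequality
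$$\rho(v_{k+1})\le\min\{\gamma\rho(v_k),\rho(u_k)\},\tag{4}$$
which RCPI with exact Bellman updates satisfies for any number of recovery steps.

The analysis concerns the games played at $v^\star$. Define
$$z_{s,a}=r_{s,a}+\gamma v^\star-v^\star_s\mathbf 1,\qquad\Phi_s(d,p)=\sum_ad_a\,z_{s,a}^\top p_a .$$
The game $\Phi_s$ on $\Delta^A\times\mathcal P_s$ has value zero.

**Definition 4.1.** For $t>0$, a pair $(d,p)$ is a *$t$-saddle point* at state $s$ if, for some $h\in\mathbb R^S$ with $\|h\|\le t/2$, it is a saddle point of the perturbed game $\Phi_s(d,p)+\sum_ad_a\,h^\top p_a$.

The value $\omega$ of the perturbed game satisfies $|\omega|\le t/2$. The saddle point inequalities therefore give, for all $a$ and all $p'\in\mathcal P_s$,
$$(z_{s,a}+h)^\top p_a\le\omega,\qquad z_{s,a}^\top p_a\le t,\qquad\Phi_s(d,p')\ge-t.\tag{5}$$
In particular, $|\Phi_s(d,p)|\le t$. The next proposition shows that a substantially better bound produces a fast step.

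**Proposition 4.2.** *In each iteration that does not return, $(\pi_{k,s},p_{k,s})$ is a $t_k$-saddle point for every $s$, and*
$$t_{k+1}\le\min\Big\{\gamma t_k,\ 4H^2\Big(\max_s|\Phi_s(\pi_{k,s},p_{k,s})|+\epsilon_k\Big)\Big\}.$$

*Proof.* Take $h=\gamma(v_k-v^\star)$. Then $\|h\|\le t_k/2$ by (1), and the perturbed game is $F_s(\cdot,\cdot,v_k)-v^\star_s$. This proves the first claim.

The linear part of $T_k$ is $\gamma P$ for a stochastic matrix $P$, and
$$(I-\gamma P)(u_k-v^\star)=(u_k-T_ku_k)+(T_kv^\star-v^\star).$$
Here $(T_kv^\star-v^\star)_s=\Phi_s(\pi_{k,s},p_{k,s})$ and $\|(I-\gamma P)^{-1}\|\le H$. The bound now follows from (1) and (4). ∎

We can now state the main theorem.

**Theorem 4.3.** *For every $v_0$ and every choice of saddle points, Algorithm 1 satisfies $\|v^\star-v_{\pi_k}\|\le t_k\le\gamma^kt_0$, as well as the following.*

*(a) For arbitrary compact sets $\mathcal P_s$, there is a $C$ depending only on $S$, $A$ and $\gamma$ such that $t_k\le(C/k)^{k/(SA+A)}\,t_0$ for all $k\ge1$.*

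*(b) For the sa-rectangular sets (2), with $\epsilon_k=0$ and $\delta=0$, the algorithm returns $v^\star$ and an optimal policy in an iteration*
$$k\le19S^2A\,\big[H\ln(800SH^2)+2\big]+1.$$

*(c) For the s-rectangular sets (3) and $0<\delta\le t_0/2$, the algorithm returns a $\delta$-optimal policy in an iteration*
$$k\le29S^2A\,\big[2H\log(512SAH^2)+3+\log\log(t_0/\delta)\big].$$

Part (c) is the principal result. It improves on the linear bound once $\log(t_0/\delta)$ exceeds a constant multiple of $S^2A\log(2SAH)$, and the rate $\gamma$ is retained at lower precision. For $v_0=0$ and rewards in $[-1,1]$ we have $t_0\le2H$, so the bound depends only on $S$, $A$, $\gamma$ and $\delta$.

Parts (b) and (c) are proved in the next two sections. Part (a) follows from a packing argument: a slow iteration must use a saddle point that is far from all sufficiently later ones.

*Proof of Theorem 4.3(a).* Let $q=SA+A$, and equip the pairs $(d,p)\in\mathbb R^q$ with the norm $\max\{\|d\|_1,\max_a\|p_a\|_1\}$. Let $s(k)$ attain the maximum in Proposition 4.2.

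Consider iterations $k<l$ with $t_l>0$. Let $(d,p)$ and $(d',p')$ be their saddle points at $s=s(k)$, and let $D_{kl}$ be the distance between them. Since $d$ and $p$ are best responses in the perturbed game of iteration $k$,
$$\Phi_s(d',p)-t_kD_{kl}/2\le\Phi_s(d,p)\le\Phi_s(d,p')+t_kD_{kl}/2.$$
Applying (5) to iteration $l$ gives $|\Phi_s(d,p)|\le t_l+t_kD_{kl}/2$.

Let $J=1+\lceil H\ln(8H^2)\rceil$. For $l\ge k+J$ we have $t_l\le t_{k+1}/(8H^2)$. Since $\epsilon_k\le\gamma^kt_k$, Proposition 4.2 yields
$$t_{k+1}/t_k\le4H^2D_{kl}+8H^2\gamma^k.\tag{6}$$

Fix $\eta\in(0,1]$ and count the iterations with $t_{k+1}/t_k\ge\eta$. At most $17H^3/\eta$ of them have $8H^2\gamma^k>\eta/2$. Divide the others into $SJ$ classes according to $s(k)$ and $k\bmod J$. By (6), the saddle points within a class are at mutual distance at least $\eta/(8H^2)$. They lie in the unit ball, so comparing volumes bounds each class by $(1+16H^2/\eta)^q$. The total count is thus at most $C_0\eta^{-q}$, where $C_0=17H^3+SJ(17H^2)^q$.

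Consequently, the $j$-th largest of the first $k$ ratios is at most $(C_0/j)^{1/q}$. Their product satisfies $t_k/t_0\le(C_0^k/k!)^{1/q}\le(eC_0/k)^{k/q}$. ∎

## 5 Bounding the Evaluation Error: SA-Rectangular Sets

This section studies a single weighted $L_1$ ball. We show that, away from $O(S)$ scales, a small change turns a nearly optimal distribution into a much better one. Section 5.1 collects the tools, Section 5.2 proves this statement, and Section 5.3 derives Theorem 4.3(b). Until then, we fix $s$ and $a$ and omit both subscripts.

### 5.1 Properties of the Lifted Problem

Let $n=2S$. We separate the probability that is retained from the probability that is added:
$$\mathcal Q=\{y\in\Delta^n:\ y_i\le\bar p_i\ \text{ for }i\le S\},\qquad p(y)_i=y_i+y_{S+i}.$$
The *budget* and the *cost* of $y\in\mathcal Q$ are the affine functions
$$b(y)=\sum_{i\le S}w_i(\bar p_i-y_i+y_{S+i}),\qquad c(y)=z^\top p(y).$$
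We have $\|p(y)-\bar p\|_{1,w}\le b(y)$ and $\|p(y)-p(y')\|_1\le\|y-y'\|_1$. Every $p\in\Delta^S$ has a *lift* $y$ with $p(y)=p$ and $b(y)=\|p-\bar p\|_{1,w}$, given by $y_i=\min\{p_i,\bar p_i\}$ and $y_{S+i}=p_i-y_i$.

We call a function *admissible* if it is a nonnegative combination of $b$ and $c$ plus an arbitrary constant. The following lemma is essentially Observation 1 of Ho et al. (2026). Appendix A contains a proof.

**Lemma 5.1.** *There are at most $n$ points $y^j\in\mathcal Q$, called corners, such that for each $y\in\mathcal Q$ some convex combination $y'$ of corners has $b(y')\le b(y)$ and $c(y')\le c(y)$. Hence, for admissible $f$ and $g$, the function $x\mapsto\min\{f(y):y\in\mathcal Q,\ g(y)\le x\}$ is convex, nonincreasing and piecewise affine on its domain, with breakpoints among the numbers $g(y^j)$.*

For an affine function $f$ on $\mathbb R^n$, sort its coefficients $f_1,\dots,f_n$ and let $\Gamma(f)$ be the set of positive differences between neighbors. Thus $|\Gamma(f)|\le n-1$.

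**Lemma 5.2.** *Let $[\ell,U]$ avoid $\Gamma(f)$, let $y,y^\circ\in\mathcal Q$, and let $\theta\ge0$. Then there is a $y'\in\mathcal Q$ such that $y+y^\circ-y'\in\mathcal Q$, $\|y-y'\|_1\le2\theta/U$ and*
$$f(y)-\theta\le f(y')\le\max\{f(y)-\theta,\ f(y^\circ)+n\ell\}.$$
*In particular, every affine function $g$ satisfies*
$$g(y')\le g(y)+g(y^\circ)-\min\nolimits_{\mathcal Q}g.\tag{7}$$

*Proof.* We can reach $y$ from $y^\circ$ by transfers of total mass at most one, each going from a coordinate $j$ with $y_j<y^\circ_j$ to a coordinate $i$ with $y_i>y^\circ_i$. Call $f_i-f_j$ the rate of the transfer. A positive rate is a sum of fewer than $n$ gaps from $\Gamma(f)$. Every rate is therefore either above $U$ or at most $n\ell$.

Starting at $y$, continuously undo the transfers of rate above $U$. Stop when $f$ has decreased by $\theta$ or no such transfer remains, and call the result $y'$. The mass moved is at most $\theta/U$. If no such transfer remains, then $f(y')\le f(y^\circ)+n\ell$.

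Both $y'$ and $y+y^\circ-y'$ sum to one and lie coordinatewise between $y$ and $y^\circ$, so they belong to $\mathcal Q$. Evaluating $g$ at the latter point gives (7). ∎

We also need two constructions for functions of one variable. First, let $m:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and piecewise affine with at most $J$ breakpoints. Let $\mathcal K(m)$ consist of its positive breakpoints and of the ratios $m_0/\sigma$ of its pieces $m_0+\sigma x$ with $m_0,\sigma>0$. Then $|\mathcal K(m)|\le2J+1$.

If $[\ell,U]$ avoids $\mathcal K(m)$, then $m(x)=m_0+\sigma x$ on a neighborhood of $[\ell,U]$, where $m_0,\sigma\ge0$, and $m(x)\le m_0+\sigma x$ everywhere. Moreover, $m$ is at least one of
$$\textit{flat: }\ \sigma U\le m_0,\qquad\qquad\textit{steep: }\ m_0\le\sigma\ell.$$
If $m$ is not flat, then $\sigma>0$. If it is not steep, then $m_0>0$.

Second, for a continuous monotone function $m$ on $(0,\infty)$ and a finite set $\mathcal X$, let $m^\sharp(\mathcal X)$ be the set of those $x>0$ that are the unique preimage of some element of $\mathcal X$. Then $|m^\sharp(\mathcal X)|\le|\mathcal X|$. If $m$ is strictly monotone on a neighborhood of $[\ell,U]$ and this interval avoids $m^\sharp(\mathcal X)$, then the interval $m([\ell,U])$ avoids $\mathcal X$.

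### 5.2 Stability of Nearly Optimal Solutions

The following result is used for both types of rectangularity, with the roles of cost and budget exchanged.

**Proposition 5.3.** *Let $f$ and $g$ be admissible with $\min\{f(y):y\in\mathcal Q,\ g(y)\le0\}=0$. There is a set $\mathcal Z$ of at most $9n$ positive numbers with the following property. If $[\ell,U]$ avoids $\mathcal Z$, and $y\in\mathcal Q$ satisfies $f(y)\le\beta$ and $g(y)\le\tau$ for some $\beta,\tau\ge0$, then some $y'\in\mathcal Q$ satisfies*
$$f(y')\le5n\ell,\qquad g(y')\le2\tau,\qquad\|y-y'\|_1\le10\beta/U.$$

We first treat the case in which the function to be reduced is nonnegative on all of $\mathcal Q$.

**Lemma 5.4.** *Let $R$ and $f$ be admissible with $R\ge0$ on $\mathcal Q$, and let $y^\star\in\mathcal Q$ satisfy $R(y^\star)=0$ and $f(y^\star)\le0$. There is a set of at most $4n$ positive numbers such that, whenever $[\ell,U]$ avoids it, each $y\in\mathcal Q$ with $R(y)\le\beta$ admits a $y'\in\mathcal Q$ with*
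$$R(y')\le5n\ell,\qquad f(y')\le\max\{f(y),0\},\qquad\|y-y'\|_1\le4\beta/U.$$

*Proof.* For $x\ge0$, let $m(x)=-\min\{f(y):y\in\mathcal Q,\ R(y)\le x\}\ge0$. We use the set $\Gamma(R)\cup\mathcal K(m)\cup m^\sharp(\Gamma(f))$, which has at most $4n$ elements by Lemma 5.1.

If $\beta\le5n\ell$, take $y'=y$. If $\beta\ge U$, take $y'=y^\star$. Otherwise $2n\ell\in[\ell,U]$. Write $m(x)=m_0+\sigma x$ on this interval, and let $y^\circ$ attain $m(2n\ell)$, so that
$$R(y^\circ)\le2n\ell,\qquad f(y^\circ)=-m_0-2n\sigma\ell.$$
On $\mathcal Q$ we have $f\ge-m(R)\ge-m_0-\sigma R$. Hence $y^\circ$ minimizes $f+\sigma R$.

Apply Lemma 5.2 to $R$, $y$ and $y^\circ$ with $\theta=\beta$, and use (7) for $f+\sigma R$. This gives a point $\tilde y$ with
$$R(\tilde y)\le3n\ell,\qquad f(\tilde y)\le f(y)+\sigma\beta,\qquad\|y-\tilde y\|_1\le2\beta/U.$$
It remains to remove the term $\sigma\beta$ by a further move of length at most $2\beta/U$.

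*If $m$ is flat,* take $y'=(1-\beta/U)\tilde y+(\beta/U)y^\circ$. Then $R(y')\le3n\ell$ and
$$f(y')\le\max\{f(y),0\}+\sigma\beta-m_0\beta/U\le\max\{f(y),0\}.$$

*If $m$ is not flat,* it is steep and $\sigma>0$. The interval $[m(\ell),m(U)]$ then avoids $\Gamma(f)$, with $0<m(\ell)\le2\sigma\ell$ and $m(U)\ge\sigma U$. Apply Lemma 5.2 on this interval to $f$, $\tilde y$ and $y^\circ$ with $\theta=\sigma\beta$. The resulting $y'$ is within $2\beta/U$ of $\tilde y$, and
$$f(y')\le\max\{f(y),\ f(y^\circ)+2n\sigma\ell\}\le\max\{f(y),0\}.$$
Finally, (7) gives $R(y')\le R(\tilde y)+R(y^\circ)\le5n\ell$. ∎

*Proof of Proposition 5.3.* Let $y^\star$ attain the minimum. By linear programming duality, there is an $\alpha\ge0$ such that $R=f+\alpha g$ is nonnegative on $\mathcal Q$, and then $R(y^\star)=0$. Let $\mathcal Z$ be the union of $\Gamma(f)$ and the sets of Lemma 5.4 for the pairs $(R,f)$ and $(R,g)$.

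Lemma 5.2, applied to $f$, $y$ and $y^\star$ with $\theta=\beta$, gives a point $\tilde y$ within $2\beta/U$ of $y$ such that
$$f(y)-\beta\le f(\tilde y)\le n\ell,\qquad R(\tilde y)\le R(y).$$
If $\alpha\tau>\beta$, then $\alpha>0$ and $\alpha g(\tilde y)=R(\tilde y)-f(\tilde y)\le\alpha g(y)+\beta\le2\alpha\tau$. We can then take $y'=\tilde y$.

If $\alpha\tau\le\beta$, then $R(\tilde y)\le R(y)\le2\beta$. Apply Lemma 5.4 to $(R,g)$ at $y$ and to $(R,f)$ at $\tilde y$. We obtain points $y^g$ and $y^f$ within $10\beta/U$ of $y$, both with $R\le5n\ell$, such that $g(y^g)\le\tau$ and $f(y^f)\le n\ell$.

If $g(y^g)\ge0$, then $f(y^g)\le R(y^g)$ and we take $y'=y^g$. If $g(y^f)\le0$, we take $y'=y^f$. In the remaining case, some convex combination $y'$ of the two points has $g(y')=0$, and thus $f(y')=R(y')\le5n\ell$. ∎

### 5.3 Complexity Analysis

We now restore the action subscripts. In the sa-rectangular case, the evaluation error is bounded by a multiple of the next critical scale below the current one.

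*Proof of Theorem 4.3(b).* Fix a state. Let $\chi_a=-\min\{c_a(y):y\in\mathcal Q_a,\ b_a(y)\le\kappa_a\}$, which is nonnegative because $\Phi$ has value zero. Let $\mathcal Z$ collect, over all states and actions, the positive numbers $\chi_a$ and the sets of Proposition 5.3 for $f=c_a+\chi_a$ and $g=b_a-\kappa_a$. Then $|\mathcal Z|\le SA(9n+1)\le19S^2A$.

We claim that every $t$-saddle point satisfies $|\Phi(d,p)|\le10n\ell$ whenever $[\ell,10t]$ avoids $\mathcal Z$. Consider an action with $d_a>0$. Then $p_a$ minimizes $(z_a+h)^\top p_a$ over its ball, and the minimum equals $\omega$. Hence $-t/2\le\omega\le-\chi_a+t/2$. So $\chi_a\le t$, which forces $\chi_a<\ell$.

Let $y$ be the lift of $p_a$ and let $\beta=c_a(y)+\chi_a\ge0$. Take $y'$ from Proposition 5.3 with $\tau=0$. Since $p(y')$ lies in the ball, the optimality of $p_a$ gives
$$\beta\le5n\ell+(t/2)\|y-y'\|_1\le5n\ell+\beta/2.$$
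Therefore $z_a^\top p_a=\beta-\chi_a\in[-\ell,10n\ell]$, which proves the claim.

Let $\zeta_k$ be the largest element of $\mathcal Z\cup\{0\}$ that is at most $10t_k$. Then $|\Phi_s(\pi_{k,s},p_{k,s})|\le20S\zeta_k$. This follows by letting $\ell\downarrow\zeta_k$ if $\zeta_k<10t_k$, and from (5) otherwise. Proposition 4.2 now gives $t_{k+1}\le80SH^2\zeta_k$.

If $\zeta_k=0$, then $t_{k+1}=0$. Otherwise, let $J=2+\lfloor H\ln(800SH^2)\rfloor$. Unless the algorithm has already returned, $10t_{k+J}\le10\gamma^{J-1}t_{k+1}<\zeta_k$, so $\zeta_{k+J}<\zeta_k$. The algorithm thus returns by iteration $|\mathcal Z|J+1$. ∎

## 6 Bounding the Evaluation Error: S-Rectangular Sets

For the sets (3), the actions share one budget and the agent's randomization varies with the value function. We must therefore control both players. The next proposition is the main technical result of the paper.

**Proposition 6.1.** *For each state $s$ there is a set $\mathcal Z_s$ of at most $28SA$ positive numbers with the following property. If $K\ge1$ and $[t/K,Kt]$ avoids $\mathcal Z_s$, then every $t$-saddle point at $s$ satisfies*
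$$-15A\,t/K\le\Phi_s(d,p)\le57SA\,t/K.$$

The set $\mathcal Z_s$ depends on $v^\star$, but the algorithm never needs to know it. We construct it in Section 6.1, prove the two inequalities in Sections 6.2 and 6.3, and count iterations in Section 6.4. Until then, we fix $s$ and omit it.

### 6.1 The Critical Scales

For $x\ge0$, define
$$G_a(x)=\min\{b_a(y):y\in\mathcal Q_a,\ c_a(y)\le x\},\qquad B(x)=\kappa-\sum_aG_a(x).$$
Thus $B(x)$ is the budget that remains when nature holds every action to the cost $x$. Since $\Phi$ has value zero, each $G_a$ is finite and $B(0)\ge0$. By Lemma 5.1, $B$ is concave, nondecreasing and piecewise affine with at most $nA$ breakpoints. Consequently, $M(x)=B(x)/x$ is nonincreasing on $(0,\infty)$.

Let $c_{aj}$ and $b_{aj}$ be the cost and the budget of the $j$-th corner of $\mathcal Q_a$. For $c_{aj}\ne0$, set
$$\mu_{aj}=(G_a(0)-b_{aj})/c_{aj}.$$
Let $\mathcal Y_a$ be the set of Proposition 5.3 for $f=b_a-G_a(0)$ and $g=c_a$. We define $\mathcal Z_s$ as the union of
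$$\bigcup_a\Gamma(c_a),\qquad\mathcal K(B),\qquad B^\sharp\Big(\bigcup_a\mathcal Y_a\Big),\qquad\{|c_{aj}|:c_{aj}\ne0\},\qquad M^\sharp(\{\mu_{aj}\}_{a,j}).$$
Its size is at most $(n-1)A+(2nA+1)+9nA+nA+nA\le28SA$.

Now fix $t$, $K$ and $(d,p)$ as in Proposition 6.1, and let $\ell=t/K$ and $U=Kt$. Write $B(x)=B_0+\sigma x$ on $[\ell,U]$. The definitions of flat and steep give
$$\text{if $B$ is flat:}\qquad B(t)-B(\ell)\le B(t)/K,\qquad B(U)\le2B(t);\tag{8}$$
$$\text{if $B$ is steep:}\qquad B(\ell)\le2B(t)/K,\qquad B(t)\le2B(U)/K.\tag{9}$$

Let $y_a$ be the lift of $p_a$. Then $\sum_ab_a(y_a)\le\kappa$, and $c_a(y_a)\le t$ by (5). The tuple $(y_a)_a$ solves nature's perturbed problem over $\prod_a\mathcal Q_a$, which is a linear program with one budget constraint. Hence there is a multiplier $\lambda\ge0$ such that, for all $y'_a\in\mathcal Q_a$,
$$\omega\le\sum_ad_a\big(c_a(y'_a)+h^\top p(y'_a)\big)+\lambda\Big(\sum_ab_a(y'_a)-\kappa\Big).\tag{10}$$
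Choosing $y'_a$ to attain $G_a(t)$ gives $-t/2\le3t/2-\lambda B(t)$, that is,
$$\lambda B(t)\le2t.\tag{11}$$

### 6.2 Correcting Nature's Decision

To bound $\Phi(d,p)$ from above, we move each $y_a$ slightly so that its cost drops to the order of $\ell$ and the budget is nearly respected.

*Proof of the upper bound in Proposition 6.1.* Since $\omega=\Phi(d,p)+\sum_ad_ah^\top p(y_a)$, inequality (10) implies
$$\Phi(d,p)\le\max_ac_a(y'_a)+\lambda\Big(\sum_ab_a(y'_a)-\kappa\Big)+\frac t2\max_a\|y_a-y'_a\|_1.\tag{12}$$

Let $y^\circ_a$ attain $G_a(\ell)$. Apply Lemma 5.2 to $c_a$, $y_a$ and $y^\circ_a$ with $\theta=t-\ell$. This gives $\tilde y_a$ with
$$c_a(\tilde y_a)\le(n+1)\ell,\qquad\|y_a-\tilde y_a\|_1\le2/K.$$
The point $y_a+y^\circ_a-\tilde y_a\in\mathcal Q_a$ has cost at most $\ell+\theta=t$, so its budget is at least $G_a(t)$. Therefore
$$b_a(\tilde y_a)\le b_a(y_a)+G_a(\ell)-G_a(t).\tag{13}$$

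*Suppose that $B$ is flat.* Summing (13) and using (8) gives $\sum_ab_a(\tilde y_a)-\kappa\le B(t)-B(\ell)\le B(t)/K$. With $y'_a=\tilde y_a$, inequalities (11) and (12) yield $\Phi(d,p)\le(n+4)\ell\le6S\ell$.

*Suppose that $B$ is not flat.* Then it is steep with $\sigma>0$, and $[B(\ell),B(U)]$ avoids every $\mathcal Y_a$. The numbers $b_a(y_a)-G_a(t)$ are nonnegative and sum to at most $B(t)$. Together with (13) and $G_a(\ell)\le G_a(0)$, this shows that $b_a(\tilde y_a)-G_a(0)\le B(t)$.

Apply Proposition 5.3 at $\tilde y_a$ on the interval $[B(\ell),B(U)]$, with $\beta=B(t)$ and $\tau=(n+1)\ell$. By (9), we obtain $y'_a$ with
$$b_a(y'_a)-G_a(0)\le10nB(t)/K,\qquad c_a(y'_a)\le2(n+1)\ell,\qquad\|y_a-y'_a\|_1\le22/K.$$
Since $\sum_aG_a(0)\le\kappa$, inequalities (11) and (12) yield
$$\Phi(d,p)\le\big(2(n+1)+20nA+11\big)\ell\le57SA\,\ell.\qquad∎$$

### 6.3 Correcting the Agent's Decision

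To bound $\Phi(d,p)$ from below, we construct a nearly optimal dual solution $(d',\lambda')$ with $d'$ close to $d$. The multiplier may change substantially, and $d'$ need not sum to one.

*Proof of the lower bound in Proposition 6.1.* For $x,\lambda'\ge0$, define
$$\varphi_a(x,\lambda')=\max_{y\in\mathcal Q_a}\big\{\lambda'(G_a(0)-b_a(y))-x\,c_a(y)\big\}.$$
A point attaining $G_a(0)$ shows that $\varphi_a\ge0$. By Lemma 5.1, the maximum is attained at a corner, and a corner with $c_{aj}\ne0$ contributes $c_{aj}(\lambda'\mu_{aj}-x)$. Inserting the maximizers for $\varphi_a(d_a,\lambda)$ into (10) gives $\sum_a\varphi_a(d_a,\lambda)+\lambda B(0)\le t$. Thus $\varphi_a(d_a,\lambda)\le t$ for each $a$.

By the choice of $\mathcal Z_s$, each corner is *high* ($c_{aj}>U$), *low* ($c_{aj}<-U$) or *small* ($|c_{aj}|<\ell$). The bound on $\varphi_a$ implies
$$d_a\ge\lambda\mu_{aj}-1/K\ \ (j\text{ high}),\qquad d_a\le\lambda\mu_{aj}+1/K\ \ (j\text{ low}).\tag{14}$$
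By duality, there is an $\alpha_a\ge0$ with $b_a+\alpha_ac_a\ge G_a(0)$ on $\mathcal Q_a$. Hence $\mu_{aj}\le\alpha_a$ for high corners, and $\mu_{aj}\ge\alpha_a\ge0$ for low corners.

*Step 1: choice of $\lambda'$.* We find $\lambda'\in[0,\lambda]$ such that
$$\lambda'B(\ell)\le4\ell,\qquad d_a\le\lambda'\mu_{aj}+5/K\ \text{ for all $a$ and all low }j.\tag{15}$$
If $B$ is steep, then $\lambda'=\lambda$ works by (9), (11) and (14).

Otherwise, $B$ is flat with $B_0>0$. Then $M$ is strictly decreasing near $[\ell,U]$, so no $\mu_{aj}$ lies in $[M(U),M(\ell)]$. Take $\lambda'=\min\{\lambda,1/M(\ell)\}$, which gives $\lambda'B(\ell)\le\ell$. Consider a low corner. If $\mu_{aj}>M(\ell)$, then
$$\lambda'\mu_{aj}\ge\min\{\lambda\mu_{aj},1\}\ge d_a-1/K.$$
If $\mu_{aj}<M(U)$, then (8) and (11) give $\lambda\mu_{aj}\le2\lambda B(t)/(Kt)\le4/K$, so that $d_a\le5/K$ by (14). This proves (15).

*Step 2: choice of $d'$.* Let $\mathcal I_a$ be the interval of all real $x$ with $x\ge\lambda'\mu_{aj}$ for high $j$ and $x\le\lambda'\mu_{aj}$ for low $j$. It contains $\lambda'\alpha_a\ge0$. The point $d'_a\in\mathcal I_a$ nearest to $d_a$ is therefore nonnegative.

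The first inequality of (14) remains true for $\lambda'$, because $0\le\lambda'\le\lambda$ and $d_a\ge0$. Together with (15), it gives $|d_a-d'_a|\le5/K$.

High and low corners contribute at most zero to $\varphi_a(d'_a,\lambda')$. A small corner has $b_{aj}\ge G_a(\ell)$, so it contributes at most the nonnegative number $d'_a\ell+\lambda'(G_a(0)-G_a(\ell))$. Summing over the actions,
$$\sum_a\varphi_a(d'_a,\lambda')+\lambda'B(0)\le\ell\,\|d'\|_1+\lambda'B(\ell)\le(5+5A)\ell.$$
Evaluating the definition of $\varphi_a$ at $y_a$ and using $\sum_ab_a(y_a)\le\kappa$, we conclude that
$$\sum_ad'_a\,c_a(y_a)\ge-(5+5A)\ell.$$

*Step 3: comparison with $d$.* Let $\eta_a=\omega-h^\top p_a$. Then $|\eta_a|\le t$ and $\sum_ad_a\eta_a=\Phi(d,p)$, and (5) gives $c_a(y_a)\le\eta_a$. Hence
$$\Phi(d,p)\ge\sum_ad'_a\eta_a-t\,\|d-d'\|_1\ge-(5+5A)\ell-5A\ell\ge-15A\,\ell.\qquad∎$$

### 6.4 Complexity Analysis

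We follow the error on a logarithmic axis. The safeguard carries it past each critical scale. After that, its distance from the scale roughly doubles in every iteration until the next scale is reached.

*Proof of Theorem 4.3(c).* Define
$$x_k=\log(t_0/t_k),\qquad L=\log(t_0/\delta)\ge1,\qquad\Lambda=\log(256SAH^2),$$
with $x_k=\infty$ if $t_k=0$. Let $\mathcal X$ consist of $0$ and the numbers $\log(t_0/\zeta)$ for $\zeta\in\bigcup_s\mathcal Z_s$. Then $|\mathcal X|\le29S^2A$.

The iterations that do not return are those with $x_k<L$. For such an iteration, let $D_k$ be the distance from $x_k$ to $\mathcal X$. Whenever $1\le K<2^{D_k}$, Proposition 6.1 applies at every state with $t=t_k$. Moreover, $\epsilon_k\le2^{-x_k}t_k\le t_k/K$ because $0\in\mathcal X$. Proposition 4.2 therefore gives $t_{k+1}\le4H^2(57SA+1)t_k/K\le2^\Lambda t_k/K$. Letting $K\uparrow2^{D_k}$ and using $\log(1/\gamma)\ge1/H$, we obtain
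$$x_{k+1}\ge x_k+\max\{1/H,\ D_k-\Lambda\}.\tag{16}$$
For $D_k=0$, this inequality follows from $t_{k+1}\le\gamma t_k$ alone.

Call an iteration *slow* if $D_k\le\Lambda+1$, and *fast* otherwise. By (16), each point of $\mathcal X$ accounts for at most $2H(\Lambda+1)+1$ slow iterations.

Assign each fast iteration to the largest $x\in\mathcal X$ with $x\le x_k$, and note that $x\ge0$. If $D_k$ is attained at a point $x'>x_k$, then $x_{k+1}\ge x'-\Lambda$ by (16). No later fast iteration is then assigned to $x$, so this happens at most once for each $x$. Otherwise $D_k=x_k-x$, and (16) gives
$$x_{k+1}-x-\Lambda\ge2(x_k-x-\Lambda).$$
The quantity $x_k-x-\Lambda$ increases with $k$ and lies in $(1,L)$ in these iterations. There are thus at most $1+\log L$ of them for each $x$.

In total, at most $|\mathcal X|\,[2H(\Lambda+1)+3+\log L]$ iterations do not return, which is the stated bound. ∎

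With Gaussian elimination in Step 2, an iteration takes $O(S^3+S^2A\log(2SA))$ operations; see Appendix A. This has the following consequence.

**Corollary 6.2.** *Fix $\gamma$ and let $0<\delta\le1/4$. For s-rectangular weighted $L_1$ sets and rewards in $[-1,1]$, a $\delta$-optimal policy can be computed with $\mathrm{poly}(S,A)\cdot\log\log(1/\delta)$ arithmetic operations and comparisons. The polynomial does not depend on the remaining data.*

## 7 Lower Bounds

This section presents three small instances that delimit Theorem 4.3. In each, all states other than state 1 are absorbing, unambiguous and without rewards. We initialize their values at zero and identify a value function with its first component.

The first instance shows that the evaluation step of PPI had to be changed. PPI chooses a policy $\pi_k$ that is greedy for $v_{k-1}$ and then approximates $v_{\pi_k}$ by $v_k$. Exact evaluation meets all of its tolerances.

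**Proposition 7.1.** *For every $\gamma\in(0,1)$ and $\eta>0$, there is an RMDP of the form (3) with $S=A=2$ and unit weights on which PPI with exact evaluation and $v_0=-1$ satisfies $\|v^\star-v_{\pi_k}\|=(\gamma/(1+\eta))^k$ for all $k\ge1$.*

*Proof.* Nominally, action 1 leaves state 1 and action 2 stays there. Action 1 pays $1$ on leaving and $-\eta$ on staying. Action 2 pays $-1$ on leaving and $\eta$ on staying. With $\kappa_1=2$, the extreme points of $\mathcal P_1$ reverse the outcome of action 1, of action 2, or of neither.

Let $x=\pi_{1,1}-\pi_{1,2}$ and $v\in[-1,0]$. The three extreme points yield $\gamma v-\eta x$, $x$, and $\pi_{1,1}+\pi_{1,2}(\eta+\gamma v)\ge x$. Hence $\mathfrak L_\pi v=\min\{\gamma v-\eta x,\ x\}$. The unique greedy policy has $x=\gamma v/(1+\eta)$, and $v^\star=0$. For $x\in[-1,0]$ we have $\mathfrak L_\pi x=x$, so $v_\pi=x$. The claim follows by induction. ∎

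For $\eta=1-\gamma$ and $\gamma\ge1/2$, PPI thus needs at least $(H/4)\ln(1/\delta)$ iterations to find a $\delta$-optimal policy. On the same instance, Algorithm 1 needs $O(H\log(2H)+\log\log(1/\delta))$.

The second instance uses Liouville's classical argument to show that the order in $\delta$ of Corollary 6.2 is optimal.

**Proposition 7.2.** *There is an RMDP of the form (3) with $S=A=2$, $\gamma=1/2$ and rational data that has the following property. Producing a $\delta$-approximation of $v^\star$, or a $\delta$-optimal policy, from the data and a fixed finite set of rational constants requires $\log\log(1/\delta)-O(1)$ operations from $\{+,-,\times,\div\}$.*

*Proof.* Both actions nominally stay in state 1. Action $a\in\{1,2\}$ pays $a$ on staying and $0$ on leaving. The weights are one and $\kappa_1=2$. For $v\ge0$,
$$\mathfrak Lv=\max_{d\in\Delta^2}\min\{d_1(1+v/2),\ d_2(2+v/2)\}=\frac{(1+v/2)(2+v/2)}{3+v}.$$
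Thus $v^\star\in(0,1)$ is a root of $3v^2+6v-8$, which has no rational root. If a fraction $x$ with denominator $j$ is within $\delta\le1$ of $v^\star$, then $j^{-2}\le|3x^2+6x-8|\le15\delta$.

If all available numerators and denominators are at most $N$ in absolute value, then they are at most $2N^2$ after one operation. Hence $\log(2N)$ at most doubles, and reaching $j\ge(15\delta)^{-1/2}$ takes $\log\log(1/\delta)-O(1)$ operations. The bound for policies follows because $v_\pi$ is the least of three values, one per extreme point of $\mathcal P_1$, each computable from $\pi$ in $O(1)$ operations. ∎

The last instance shows that the doubly exponential rate of Algorithm 1 does not extend to all compact sets.

**Proposition 7.3.** *There is an RMDP with $S=3$, $A=1$ and $\gamma=1/2$ on which Algorithm 1 with exact evaluation and $v_0=1$ satisfies $\|v_k-v^\star\|=((k+1)!)^{-2}$ for all $k$.*

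*Proof.* For $j\ge0$, let $x_j=((j+1)!)^{-2}$ and $\alpha_j=(j+2)/(2j+2)$. The only nonzero reward is $1$, paid on moving from state 1 to state 2. Let $p^j\in\Delta^3$ have the first two components $j/(j+1)$ and $\alpha_jx_{j+1}$. Let $\mathcal P_1$ be the convex hull of these points and their limit $p^\infty=(1,0,0)$. Then
$$v-F_1(1,p^j,v)=\alpha_j(v-x_{j+1}),\qquad v-F_1(1,p^\infty,v)=v/2,$$
so $v^\star=0$.

At $v=x_k$, the index $j=k$ gives $\alpha_{k+1}x_k$. Smaller indices give at most zero. Larger indices, including $\infty$, give strictly less than $\alpha_{k+1}x_k$, since $\alpha_j$ decreases to $1/2$. Nature therefore selects $p^k$, and its evaluation is $x_{k+1}$. The residual falls by a factor of at least four, so the safeguard accepts the step. ∎

## 8 Conclusion

The linear rate of PPI is tight for that method, but joint evaluation with a residual safeguard improves on it for every compact rectangular ambiguity set. For s-rectangular weighted $L_1$ sets, the number of iterations is doubly logarithmic in the precision, with constants that depend only on $S$, $A$ and $\gamma$.

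Several questions remain open. Our lower bounds address the precision, and we do not know whether the factor $S^2A$ can be reduced. We also count exact operations and have not analyzed rounding in the Bellman updates. Finally, it would be useful to know which other polyhedral ambiguity sets have polynomially many critical scales, since the argument of Section 6.4 would then apply to them as well.

## Appendix A: Corners and the Cost of an Iteration

The arguments in this appendix follow Ho et al. (2021, 2026) and are included for completeness. They hold for any cost vector $z$.

*Proof of Lemma 5.1.* For $\alpha\ge0$, let $W(\alpha)=\min_{\mathcal Q}(b+\alpha c)$ and $\nu(\alpha)=\min_i(w_i+\alpha z_i)$. All added mass is best placed at an index attaining $\nu(\alpha)$. Hence
$$W(\alpha)=\sum_i\bar p_i\min\{\alpha z_i,\ w_i+\nu(\alpha)\}.$$
The function $\nu$ has at most $S-1$ breakpoints. Each function $\alpha z_i-w_i-\nu(\alpha)$ is convex and negative at zero, so it has at most one positive root. Thus $W$ has at most $2S$ affine pieces.

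Choose a minimizer $y^j$ at an interior point of each piece. The line $b(y^j)+\alpha c(y^j)$ lies above $W$ and coincides with it on that piece. Therefore $W(\alpha)=\min_j\{b(y^j)+\alpha c(y^j)\}$ for all $\alpha\ge0$.

Suppose that $(b(y),c(y))$ lies outside $\operatorname{conv}\{(b(y^j),c(y^j))\}_j+\mathbb R^2_+$ for some $y\in\mathcal Q$. A nonnegative vector then separates the point strictly from this set. After a small perturbation and scaling, the vector has the form $(1,\alpha)$. This gives $b(y)+\alpha c(y)<W(\alpha)$, a contradiction. The second assertion follows because the minimization can be restricted to the convex hull of the corners. ∎

The proof is constructive. The envelope $\nu$ takes $O(S\log S)$ operations, and each root is found by binary search. After sorting, running sums of $\bar p_i$, $\bar p_iw_i$ and $\bar p_iz_i$ give all pairs $(b(y^j),c(y^j))$. Any single corner can be recovered in $O(S)$ operations.

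To compute a Bellman update at $v$, use $z=r_{s,a}+\gamma v$. For the sets (2), interpolate between adjacent corners and select the best action. For the sets (3), extend $G_a$ to all real $x$, with the value $+\infty$ where it is infeasible. Binary search over the sorted breakpoints, followed by one interpolation, finds the least $\bar x$ with $\sum_aG_a(\bar x)\le\kappa$. Points attaining $G_a(\bar x)$ hold every action to the cost $\bar x$.

If $\bar x=\min_{\mathcal Q_a}c_a$ for some $a$, then this action guarantees $\bar x$ to the agent. Otherwise $\sum_aG_a(\bar x)=\kappa$, and the left derivatives $-\alpha_a$ of the $G_a$ at $\bar x$ are not all zero. Summing the inequalities $b_a+\alpha_ac_a\ge G_a(\bar x)+\alpha_a\bar x$ shows that the distribution proportional to $(\alpha_a)_a$ guarantees $\bar x$.

In either case we obtain a saddle point in $O(SA\log(2SA))$ operations per state. An iteration of Algorithm 1 needs at most two new Bellman updates and one $S\times S$ linear system, for a total of $O(S^3+S^2A\log(2SA))$ operations.
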